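\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\mum}{\mu^{\mathrm m}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\title{Full versus partial eigenvalue backward errors of Rosenbrock systems and $\mu$-values on matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rosenbrock system matrix $S(z)=\left[\begin{smallmatrix}A-zI&B\\ C&P(z)\end{smallmatrix}\right]$ has fifteen structured eigenvalue backward errors at a point $\lambda$, one for each nonempty set of perturbed blocks. We ask how they compare when a perturbation is measured by the largest spectral norm of its coefficients. We show that the better of the two pairs $\{A,P\}$ and $\{B,C\}$ always comes within a factor $(3+\sqrt5)/2$ of the full backward error, and we find the best factor for every $\lambda$ and every degree. The best single block admits no such constant.

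We then consider $\mu$-values for an arbitrary weighted pattern of independently perturbed full blocks. A perturbation that causes singularity can be replaced by one with at most one block in each block row and column, at the cost of a factor $\theta^2$. Here $\theta$ is the largest zero of the matching polynomial of the pattern. The factor is at most $4(D-1)$ if each row and column has at most $D\ge2$ blocks, and it is optimal if the pattern is a forest. For the complete $m\times l$ pattern with equal weights, the optimal factor is $\max\{m,l\}$.
\end{abstract}

\section{Introduction}

Let $A\in\C^{r,r}$, $B\in\C^{r,n}$, $C\in\C^{n,r}$, and let $P(z)=\sum_{j=0}^d z^jA_j$ with $A_j\in\C^{n,n}$. The invariant zeros of the system
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+P(\tfrac{d}{dt})u(t)
\]
are the eigenvalues of its \emph{Rosenbrock system matrix}~\cite{Ros70}
\begin{equation}\label{eq:S}
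S(z)=\bm{A-zI_r&B\\ C&P(z)},
\end{equation}
that is, the points $\lambda$ at which $S(\lambda)$ is singular. The backward error of an approximate zero $\lambda$ is the size of the smallest change in the data that makes it an exact zero. The four blocks have different physical meanings, so one often allows only some of them to change.

Lu, Prajapati, Sharma and Bora~\cite{LPSB25} studied these backward errors in the Frobenius norm. Prajapati and Sharma~\cite{PS24} studied them in the norm
\begin{equation}\label{eq:norm}
\max\{\|\Delta_A\|,\|\Delta_B\|,\|\Delta_C\|,\|\Delta_{A_0}\|,\dots,\|\Delta_{A_d}\|\},
\end{equation}
where $\|\cdot\|$ is the spectral norm, following Tisseur~\cite{Tis00}. For each of the fifteen nonempty sets $X\subseteq\{A,B,C,P\}$ they express the backward error $\eta_X$ through a singular value or a structured $\mu$-value in the sense of Doyle~\cite{Doy82}. The fifteen cases are treated separately, which suggests the following question.

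\begin{quote}
\emph{How much smaller can the full backward error be than the partial ones? Which sets of blocks must one examine in order to know it up to a constant?}
\end{quote}

The answer is that two pairs of blocks are enough. With $w=\sum_{j=0}^d|\lambda|^j$ we prove
\begin{equation}\label{eq:main}
\eta_{ABCP}\le\min\{\eta_{AP},\eta_{BC}\}\le K(w)\,\eta_{ABCP},
\qquad K(w)=1+c+\sqrt{1+c^2},\quad c=\frac{w-1}{2w}.
\end{equation}
The factor $K(w)$ is the best possible for all $r,n,d$ and $\lambda$. It increases from $K(1)=2$ to the limit $(3+\sqrt5)/2$, the square of the golden ratio. For the best single block the optimal factor is $2+\sqrt w+1/\sqrt w$, which is unbounded.

The two pairs in~\eqref{eq:main} are the maximal \emph{matchings} of a $2\times2$ array, where a matching is a set of positions no two of which share a row or a column. Our second aim is to show that matchings play the same role for every pattern of independent full blocks, with arbitrary weights and block sizes, over $\R$ and over $\C$. Let $\kappa$ be the worst factor lost by restricting the perturbation to the best matching of the pattern, and let $D\ge 2$ be the largest number of blocks in a row or column. Keeping the dominant block of each row, and then of each column, gives the elementary bound $\kappa\le D^2$. We prove that
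\begin{equation}\label{eq:mainkappa}
D\le\kappa\le\theta^2\le4(D-1),
\end{equation}
where $\theta$ is the largest zero of the matching polynomial of the pattern. The last inequality is the theorem of Heilmann and Lieb~\cite{HL72}. We determine $\kappa$ exactly for forests, where $\kappa=\theta^2$, for all $2\times2$ patterns, and for complete patterns with equal weights, where $\kappa=D$. We also show that a family of subpatterns gives a bound independent of the weights only if it covers every matching.

Earlier work on such patterns concerns the computation or estimation of a single $\mu$-value. Chen, Fan and Nett~\cite{CFN96} studied block-by-block bounded perturbations and showed that a scaling bound is exact for an array of four blocks. For real scalar blocks, Rohn~\cite{Roh89} gave a finite formula for the componentwise distance to singularity, and Rump~\cite{Rum99} estimated this distance by a Perron root. Robustness to sparse \emph{diagonal} uncertainty is studied in~\cite{KD22,KT26}. The closest comparison result that we know is due to Engel and Sergeev~\cite{ES22}: the mean row sum of a nonnegative matrix is at most the largest Perron root obtainable by permuting the entries within each row. Our result for equal weights shows that one common permutation suffices, and extends the inequality to complex block matrices.

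The proof of~\eqref{eq:mainkappa} uses the region introduced by Shearer~\cite{She85} for the Lov\'asz local lemma and analysed by Scott and Sokal~\cite{SS05}. Harvey, Srivastava and Vondr\'ak~\cite[Section~4.1]{HSV18} round probabilities inside this region to reprove Shearer's lemma in the variable model. We use a rounding of the same kind to move a zero of a second polynomial. The constant $K(w)$ is smaller than the one this method gives, and needs a separate argument.

Section~\ref{sec:ros} contains the results on Rosenbrock system matrices. They are deduced from the results on $\mu$-values in Section~\ref{sec:mu}, whose longer proofs are in the appendices. Section~\ref{sec:ex} gives examples.

\section{Comparison of the backward errors of a Rosenbrock system matrix}\label{sec:ros}

Fix $r,n\ge1$, $d\ge0$ and $\lambda\in\C$, and put $w=1+|\lambda|+\dots+|\lambda|^d$. We write $\rho(\cdot)$ for the spectral radius. Absolute values of matrices and vectors, and inequalities between them, are taken entrywise.

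\begin{definition}[\cite{PS24}]
For a nonempty set $X\subseteq\{A,B,C,P\}$, the backward error $\eta_X$ is the infimum of~\eqref{eq:norm} over all complex perturbations that vanish outside the blocks in $X$ and satisfy
\[
\det\left(S(\lambda)-\bm{\Delta_A&\Delta_B\\ \Delta_C&\sum_{j=0}^d\lambda^j\Delta_{A_j}}\right)=0 .
\]
We put $\mu_X=1/\eta_X$, with $\mu_X=0$ if there is no such perturbation.
\end{definition}

If $S(\lambda)$ is singular then every $\eta_X$ is zero, so we assume that it is invertible. Clearly $\mu_X\le\mu_Y$ for $X\subseteq Y$.

We use a weighted form of the $\mu$-value. Let $\F\in\{\R,\C\}$. Partition $\Delta\in\F^{p,k}$ into blocks $\Delta_{ij}\in\F^{p_i,k_j}$, where $1\le i\le m$ and $1\le j\le l$, and partition $M\in\F^{k,p}$ into blocks $M_{ji}\in\F^{k_j,p_i}$. For a nonnegative matrix $W=[w_{ij}]\in\R^{m,l}$ let
\begin{equation}\label{eq:mu}
\mu_W(M)=\Big(\min\big\{\varepsilon\ge0:\ \det(I_p-\Delta M)=0\text{ for some $\Delta$ with all }\|\Delta_{ij}\|\le\varepsilon w_{ij}\big\}\Big)^{-1},
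\end{equation}
with $\mu_W(M)=0$ if the set is empty. For a set $X$ of positions, $W_X$ is obtained from $W$ by setting the entries outside $X$ to zero. We identify $A,B,C,P$ with the positions $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$.

\begin{lemma}\label{lem:red}
With $\F=\C$ and $W=\left[\begin{smallmatrix}1&1\\1&w\end{smallmatrix}\right]$, we have $\mu_X=\mu_{W_X}(S(\lambda)^{-1})$ for every $X$.
\end{lemma}

\begin{proof}
If all $\|\Delta_{A_j}\|\le\varepsilon$, then $\|\sum_j\lambda^j\Delta_{A_j}\|\le\varepsilon w$. Conversely, let $\|\Delta_{22}\|\le\varepsilon w$. As in~\cite{Tis00}, choose $|s_j|=1$ with $s_j\lambda^j=|\lambda|^j$ and put $\Delta_{A_j}=s_j\Delta_{22}/w$. Then $\|\Delta_{A_j}\|\le\varepsilon$ and $\sum_j\lambda^j\Delta_{A_j}=\Delta_{22}$. Finally, $S(\lambda)-\Delta$ is singular if and only if $I-\Delta S(\lambda)^{-1}$ is.
\end{proof}

In particular, $\mu_{AP}$ and $\mu_{BC}$ are $\mu$-values with two blocks for every degree $d$. By~\cite[Theorem~3.2]{PS24}, each is found by minimizing a largest singular value over one scaling parameter.

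We call a bound of the form ``$\mu_X\le\alpha$ and $\mu_Y\le\beta$ imply $\mu_{X\cup Y}\le\gamma$'' \emph{sharp} if, for the given $r,n,d,\lambda$, there are systems for which $(\mu_X,\mu_Y,\mu_{X\cup Y})$ is arbitrarily close to $(\alpha,\beta,\gamma)$. To prove sharpness it suffices to find any matrix $M\in\C^{r+n,r+n}$ with these three $\mu$-values. Indeed, over $\C$ the function
\[
\mu_W(M)=\max\{\rho(\Delta M):\|\Delta_{ij}\|\le w_{ij}\}
\]
is continuous in $M$, invertible matrices are dense, and every invertible matrix equals $S(\lambda)^{-1}$ for some system.

\subsection{Full perturbation}

For $\omega,\alpha,\beta>0$ with $\alpha^2\le\omega\beta^2$, define
\begin{equation}\label{eq:Phi}
\Phi_\omega(\alpha,\beta)=\alpha+c+\sqrt{c^2+2\alpha c+\frac{\alpha^2}{\omega}},\qquad
c=\frac12\Big(\beta-\frac{\alpha^2}{\omega\beta}\Big).
\end{equation}
For $\alpha^2\ge\omega\beta^2$, define $\Phi_\omega(\alpha,\beta)=\Phi_{1/\omega}(\beta,\alpha)$. Both rules give $\alpha+\beta$ when $\alpha^2=\omega\beta^2$.

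\begin{theorem}\label{thm:full}
Let $S(\lambda)$ be invertible and let $\alpha,\beta>0$. If $\mu_{AP}\le\alpha$ and $\mu_{BC}\le\beta$, then
\[
\mu_{ABCP}\le\Phi_w(\alpha,\beta),
\]
and this bound is sharp. In particular~\eqref{eq:main} holds, and $K(w)$ cannot be decreased for any $r,n,d,\lambda$.
\end{theorem}

\begin{proof}
The bound and its sharpness follow from Lemma~\ref{lem:red} and Theorem~\ref{thm:two} with $\omega=w$. For~\eqref{eq:main}, take $\alpha=\beta=\max\{\mu_{AP},\mu_{BC}\}$. This number is positive because $S(\lambda)^{-1}$ has a nonzero block. Since $w\ge1$, formula~\eqref{eq:Phi} applies and gives $\Phi_w(\alpha,\alpha)=K(w)\alpha$.
\end{proof}

Thus, if a perturbation of size $\varepsilon$ moves a zero of the system to a given point, then so does a perturbation of size at most $2.62\,\varepsilon$ that changes only $A$ and $P$, or only $B$ and $C$. Taking the infimum over $\lambda$ gives the same comparison for the distance to a system with a zero in a prescribed region, such as the closed right half-plane.

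\subsection{Partial perturbation}

Six of the fifteen sets are matchings, namely the four single blocks, $\{A,P\}$ and $\{B,C\}$. The next result treats the eight proper subsets that are not.

\begin{theorem}\label{thm:partial}
Let $S(\lambda)$ be invertible and let $\alpha,\beta>0$. Suppose that $\mu_X\le\alpha$ and $\mu_Y\le\beta$.
\begin{enumerate}
\item[(i)] If $X$ and $Y$ are two distinct single blocks in the same row or column, then $\mu_{X\cup Y}\le\alpha+\beta$.
\item[(ii)] If $X$ is $\{A,P\}$ or $\{B,C\}$ and $Y$ is one of the two other blocks, then
\[
\mu_{X\cup Y}\le\alpha+\frac\beta2+\sqrt{\alpha\beta+\frac{\beta^2}4}.
\]
\end{enumerate}
Both bounds are sharp. Hence the best constant $\kappa$ in $\min\{\eta_X,\eta_Y\}\le\kappa\,\eta_{X\cup Y}$ is $2$ in case~(i) and $(3+\sqrt5)/2$ in case~(ii).
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:gen} to $W_{X\cup Y}$, with $W'=W_X/\alpha+W_Y/\beta$. Every matching lies in $X$ or in $Y$, so $\mum_{W'}(S(\lambda)^{-1})\le1$. The vector $a$ equals $\alpha$ on $X$ and $\beta$ on $Y$. Hence $h(sa)=1-s(\alpha+\beta)$ in case~(i), and $h(sa)=(1-s\alpha)^2-s\beta$ in case~(ii). The stated bounds are the reciprocals of the smallest positive zeros. Both graphs are forests, so the bounds are sharp.
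\end{proof}

The pairs in~\eqref{eq:main} cannot be replaced by single blocks.

\begin{proposition}\label{prop:one}
We have $\min\{\eta_A,\eta_B,\eta_C,\eta_P\}\le(2+\sqrt w+1/\sqrt w)\,\eta_{ABCP}$, and the factor cannot be decreased for any $r,n,d,\lambda$.
\end{proposition}

\begin{proof}
Let $M=S(\lambda)^{-1}$. The $\mu$-value for the single position $(i,j)$ is $w_{ij}\|M_{ji}\|$. If $\gamma$ is the largest of these four numbers, then $[\|M_{ji}\|]\le\gamma N$ with $N=\left[\begin{smallmatrix}1&1\\1&1/w\end{smallmatrix}\right]$. By~\eqref{eq:perron} below,
\[
\mu_{ABCP}\le\gamma\rho(WN)=\gamma\,\rho\left(\bm{2&1+1/w\\1+w&2}\right)=\gamma\Big(2+\sqrt w+\frac1{\sqrt w}\Big).
\]
Equality holds for $M=N$ with scalar blocks, and Lemma~\ref{lem:scalar}(iii) transfers this example to all block sizes.
\end{proof}

Section~\ref{sec:mu} is valid over both fields. The inequalities of the present section therefore also hold when the system, the point $\lambda$ and the perturbations are all real.

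\section{Structured $\mu$-values and matchings}\label{sec:mu}

In this section $\F$ is $\R$ or $\C$, both $M$ and $\Delta$ have entries in $\F$, and $W\neq0$. The \emph{pattern} of $W$ is the bipartite graph $G$ on the row and column indices with edge set $E=\{(i,j):w_{ij}>0\}$. Its maximum degree is denoted by $D$. Define
\[
\mum_W(M)=\max\{\mu_{W_F}(M):F\subseteq E\text{ is a matching}\}.
\]
After permuting and scaling, each $\mu_{W_F}$ is a $\mu$-value for block-diagonal perturbations with rectangular blocks, as in~\cite{PS24}. Clearly $\mum_W\le\mu_W$. Let $\kappa(W)$ be the smallest constant such that
\[
\mu_W(M)\le\kappa(W)\,\mum_W(M)\qquad\text{for all }M\in\F^{k,p}.
\]
The following standard reduction shows that the block sizes are irrelevant.

\begin{lemma}\label{lem:scalar}
Consider matrices $U=\diag(u_1,\dots,u_m)\in\F^{p,m}$ and $V=\diag(v_1,\dots,v_l)\in\F^{k,l}$ formed from unit vectors $u_i\in\F^{p_i}$ and $v_j\in\F^{k_j}$.
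\begin{enumerate}
\item[(i)] If $\det(I-\Delta M)=0$, then there are such $U,V$ and a matrix $Z\in\F^{m,l}$ with $|z_{ij}|\le\|\Delta_{ij}\|$ and $\det(I-ZN)=0$, where $N=V^*MU$.
\item[(ii)] For every $Z'\in\F^{m,l}$, the matrix $\Delta'=UZ'V^*$ satisfies $\|\Delta'_{ij}\|=|z'_{ij}|$ and $\det(I-\Delta'M)=\det(I-Z'V^*MU)$.
\item[(iii)] For all $N\in\F^{l,m}$ and all $W$ we have $\mu_W(VNU^*)=\mu_W(N)$, where the right side refers to scalar blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $y\ne0$ with $y=\Delta My$. Choose $U,V$ so that $y=Ua$ and $My=Vb$ for some vectors $a,b$. Then $a\neq0$, $b=Na$, and $a=Zb$ with $Z=U^*\Delta V$. Part (ii) follows from $\det(I-XY)=\det(I-YX)$. The same identity gives $\det(I-\Delta VNU^*)=\det(I-U^*\Delta VN)$, which together with (ii) proves (iii).
\end{proof}

In part (i) we have $1\le\rho(ZN)\le\rho(|Z||N|)$. This gives the familiar bound
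\begin{equation}\label{eq:perron}
\mu_W(M)\le\rho\big(W\,[\|M_{ji}\|]\big).
\end{equation}

\subsection{Arbitrary patterns}

For $t\in\R^E$ let
\[
h(t)=\sum_{F\subseteq E\text{ matching}}(-1)^{|F|}\prod_{e\in F}t_e ,
\]
where the empty matching contributes $1$. For $a\in(0,\infty)^E$, let $\vartheta(a)$ be the reciprocal of the smallest positive zero of $s\mapsto h(sa)$. Such a zero exists; see Appendix~\ref{app:A}. The matching polynomial of $G$ is $x^{m+l}h(x^{-2}\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Its largest zero $\theta(G)$ therefore satisfies $\theta(G)^2=\vartheta(\mathbf 1)$.

We use three classical facts~\cite{HL72,God93}. If $D\ge2$, then $\theta(G)\le2\sqrt{D-1}$. If $G$ is a forest, then $\theta(G)$ is the spectral radius of its adjacency matrix. The supremum of this spectral radius over finite trees of maximum degree $D\ge2$ is $2\sqrt{D-1}$.

\begin{theorem}\label{thm:gen}
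Let $W$ and $W'$ have the same pattern $G$, and put $a_e=w_e/w'_e$ for $e\in E$. Then
\[
\mu_W(M)\le\vartheta(a)\,\mum_{W'}(M)\qquad\text{for all }M\in\F^{k,p}.
\]
If $G$ is a forest, there is a matrix $M$ with $\mu_W(M)=\vartheta(a)$ and $\mu_{W'_F}(M)=1$ for every nonempty matching $F$.
\end{theorem}

\begin{corollary}\label{cor:gen}
Let the pattern $G$ of $W$ have maximum degree $D\ge2$.
\begin{enumerate}
\item[(i)] We have $D\le\kappa(W)\le\theta(G)^2\le4(D-1)$.
\item[(ii)] If $G$ is a forest, then $\kappa(W)=\theta(G)^2$ for all weights. Hence $4(D-1)$ is the best upper bound that depends only on $D$.
\item[(iii)] Let $1\le b\le D$ be an integer. In the definition of $\kappa(W)$, replace the matchings by the subsets of $E$ with at most $b$ positions in each row and column. The resulting constant lies between $D/b$ and $4\lceil D/b\rceil$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:A}. For general weights, no smaller family of subpatterns can take the place of the matchings.

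\begin{proposition}
Let $\mathcal X$ be a nonempty family of subsets of $E$. There is a constant $c$ such that $\mu_W(M)\le c\max_{X\in\mathcal X}\mu_{W_X}(M)$ for all $M$ and all $W$ with pattern $G$ if and only if every matching of $G$ is contained in a member of $\mathcal X$.
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:gen}. Conversely, suppose that no member contains the matching $F=\{(i_1,j_1),\dots,(i_s,j_s)\}$. By Lemma~\ref{lem:scalar}(iii) we may use scalar blocks. Let $N$ have ones in the positions $(j_2,i_1),\dots,(j_s,i_{s-1}),(j_1,i_s)$ and zeros elsewhere. Let $W^\delta$ equal $1$ on $F$ and $\delta$ on $E\setminus F$.

The matrix $W^0N$ is the adjacency matrix of a directed cycle on $i_1,\dots,i_s$, so $\mu_{W^\delta}(N)\ge1$. For $X\in\mathcal X$, at least one arc of this cycle is missing from $W^0_XN$, which is therefore nilpotent. By~\eqref{eq:perron}, $\mu_{W^\delta_X}(N)\le\rho(W^\delta_XN)\to0$ as $\delta\to0$.
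\end{proof}

\subsection{Complete patterns}

For the complete $2\times2$ pattern, Corollary~\ref{cor:gen} gives $\kappa(W)\le2+\sqrt2$. The true value is smaller and depends on the weights.

\begin{theorem}\label{thm:two}
Let $W\in\R^{2,2}$ be positive and put $\omega=w_{11}w_{22}/(w_{12}w_{21})$. Let $F_1=\{(1,1),(2,2)\}$ and $F_2=\{(1,2),(2,1)\}$, and let $\alpha,\beta>0$. If $\mu_{W_{F_1}}(M)\le\alpha$ and $\mu_{W_{F_2}}(M)\le\beta$, then
\[
\mu_W(M)\le\Phi_\omega(\alpha,\beta).
\]
For some $M$, all three inequalities are equalities. In particular, $\kappa(W)=K(\max\{\omega,1/\omega\})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The case $\omega=1$ leads to an exact result for arrays of every size.

\begin{theorem}\label{thm:birk}
Suppose that $\det(I-\Delta M)=0$, and that all row sums and column sums of the matrix $[\|\Delta_{ij}\|]$ are at most $c$. Then $\det(I-\Delta'M)=0$ for some $\Delta'$ with $\|\Delta'\|\le c$ that has at most one nonzero block in each block row and block column. Consequently, $\kappa(W)=\max\{m,l\}$ whenever $W\in\R^{m,l}$ is positive and has rank one.
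\end{theorem}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

Here $\Delta'$ may use positions in which $\Delta$ vanishes. The statement resembles Birkhoff's theorem on doubly stochastic matrices, but it does not follow by convexity, since $\rho(\Delta M)$ is not convex in $\Delta$.

For complex scalar blocks the theorem says that every eigenvalue of a matrix $H+\Delta$ is an eigenvalue of some $H+\Delta'$, where $\Delta'$ has at most one nonzero entry in each row and column and $\|\Delta'\|\le\max\{\|\Delta\|_1,\|\Delta\|_\infty\}$. For a nonnegative $m\times m$ matrix $N$ and unit weights it gives $\frac1m\sum_{i,j}N_{ij}\le\max_\Pi\rho(N\Pi)$, where $\Pi$ ranges over the permutation matrices. This implies the upper bound of~\cite{ES22}.

\section{Examples}\label{sec:ex}

\begin{example}[The factor $K(w)$ is attained]
Let $r=n=d=1$ and $\lambda=1$, so that $w=2$, and let
\[
S(z)=\bm{2-z&-1\\0&1+z}.
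\]
The perturbed determinant at $\lambda$ is $(1-\delta_A)(2-\delta_P)-(1+\delta_B)\delta_C$, where $|\delta_A|,|\delta_B|,|\delta_C|\le\varepsilon$ and $|\delta_P|\le2\varepsilon$. Hence $\eta_{AP}=\eta_{BC}=1$. The full backward error is the smaller root of $2(1-\varepsilon)^2=(1+\varepsilon)\varepsilon$, namely $(5-\sqrt{17})/2$. The ratio is $(5+\sqrt{17})/4=K(2)$.
\end{example}

\begin{example}[One block is not enough]
Let $r=n=1$, $d\ge1$ and
\[
S(z)=\bm{\lambda-z&1\\1&z^d-\lambda^d}.
\]
The perturbed determinant at $\lambda$ is $\delta_A\delta_P-(1-\delta_B)(1-\delta_C)$. Therefore
\[
\eta_A=\eta_P=\infty,\qquad \eta_B=\eta_C=\eta_{BC}=1,\qquad
\eta_{AP}=\frac1{\sqrt w},\qquad \eta_{ABCP}=\frac1{1+\sqrt w}.
\]
Neither $A$ nor $P$ alone can make $\lambda$ a zero. For large $w$, the two together are almost as effective as all four blocks.
\end{example}

\begin{example}[A fluid--solid model]
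For a system with $d=1$ and $\lambda=0.7$, the values $\mu_{ABCP}\approx20.485$ and $\mu_{BC}\approx9.272$ are reported in~\cite[Example~4.1]{PS24}. Since $\Phi_{1.7}(8.9,9.28)<20.47$, these values and Theorem~\ref{thm:full} force $\mu_{AP}>8.9$. Thus $0.048<\eta_{AP}<0.113$, a conclusion that needs no access to the matrices.
\end{example}

\begin{example}[Two forests]
A block bidiagonal $m\times m$ pattern is a path on $2m$ vertices, so $\kappa(W)=4\cos^2\frac{\pi}{2m+1}$. The pattern formed by the first block row and the first block column has $h(s\mathbf 1)=(1-(m-1)s)^2-s$, so $\kappa(W)=m-\frac12+\sqrt{m-\frac34}$. For $m=2$ both values equal $(3+\sqrt5)/2$.
\end{example}

\section{Conclusion}

In the max norm, each of the fifteen backward errors of a Rosenbrock system matrix is determined up to the factor $(3+\sqrt5)/2$ by those of the matchings that it contains, and we have found the sharp bound in every case. For a general block pattern, the loss in restricting to matchings is linear in the maximum degree.

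We have not determined $\kappa(W)$ exactly for patterns with cycles, beyond Theorems~\ref{thm:two} and~\ref{thm:birk}. For the four-cycle, the supremum of $\kappa(W)$ over all weights equals the largest value of $\theta(T)^2$ over its subforests $T$. We do not know whether this holds for every pattern.

\appendix

\section{Proof of Theorem~\ref{thm:gen} and Corollary~\ref{cor:gen}}\label{app:A}

Let $\Gamma$ be a finite simple graph with vertex set $E$, and let $\Gamma(e)$ be the set of neighbours of $e$. In our application two positions are adjacent if they share a row or a column, so the independent sets of $\Gamma$ are the matchings of $G$. Write $t^F=\prod_{e\in F}t_e$. For $X\subseteq E$ put
\[
h_X(t)=\sum_{F\subseteq X\text{ independent}}(-1)^{|F|}t^F,
\]
and let $h=h_E$. \emph{Shearer's region} is
\[
\Omega=\{t\in[0,\infty)^E:\ h_X(t)>0\text{ for all }X\subseteq E\}.
\]
If $t\in\Omega$ and $0\le t'\le t$, then $t'\in\Omega$. Indeed, $h_X$ is affine in each variable, so its minimum over the box $[0,t]$ is taken at a corner, where it equals $h_Y(t)$ for some $Y\subseteq X$. Also, $h_{\{e\}}(t)=1-t_e$ shows that $\Omega\subseteq[0,1)^E$.

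The next lemma is contained in~\cite[Theorem~2.10]{SS05}. We include its short proof.

\begin{lemma}\label{lem:path}
A continuous path in $[0,\infty)^E$ that starts in $\Omega$, and along which $h>0$, stays in $\Omega$.
\end{lemma}

\begin{proof}
The set $\Omega$ is relatively open, so a path that leaves it has a first point $t$ outside it. At this point $h_X(t)\ge0$ for all $X$. For $e\notin X$ we get
\[
h_{X\cup\{e\}}(t)=h_X(t)-t_eh_{X\setminus\Gamma(e)}(t)\le h_X(t).
\]
Hence $h_X(t)\ge h(t)>0$ for all $X$, so $t\in\Omega$, a contradiction.
\end{proof}

Let $a\in(0,\infty)^E$. Since $\Omega$ is bounded, the lemma shows that $s\mapsto h(sa)$ has a positive zero, and that
\begin{equation}\label{eq:ray}
sa\in\Omega\qquad\text{for }0\le s<1/\vartheta(a).
\end{equation}
The main step is the following rounding lemma.

\begin{lemma}\label{lem:round}
Let $f(\zeta)=\sum_{F\text{ independent}}c_F\zeta^F$ with $c_F\in\F$. If $f$ has a zero $\zeta\in\F^E$ with $|\zeta|\in\Omega$, then it has a zero in $\F^E$ whose support is independent and whose entries all have modulus less than $1$.
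\end{lemma}

\begin{proof}
Among the zeros with $|\zeta|\in\Omega$, choose one whose support is smallest, and put $t=|\zeta|$. It suffices to show that this support is independent. Suppose that it contains adjacent vertices, which we call $1$ and $2$.

No monomial of $f$ or $h$ contains both of the corresponding variables. With all other variables held fixed, we can therefore write
\[
f=f_0+f_1\zeta_1+f_2\zeta_2,\qquad h=g_0-g_1t_1-g_2t_2 .
\]
Here $g_i=h_{E\setminus(\{i\}\cup\Gamma(i))}(t)>0$ for $i=1,2$. By symmetry we may assume that $|f_1|/g_1\ge|f_2|/g_2$.

Define $\zeta'$ by changing only these two coordinates. Put $\zeta'_2=0$, and put $\zeta'_1=\zeta_1+(f_2/f_1)\zeta_2$ if $f_1\ne0$. If $f_1=0$, then also $f_2=0$, and we put $\zeta'_1=0$. In both cases $f(\zeta')=0$ and
\[
g_1|\zeta'_1|\le g_1t_1+g_2t_2<g_0 .
\]
Let $t^0$ be $t$ with its coordinates $1$ and $2$ set to zero. Then $t^0\in\Omega$, and the last inequality shows that $h>0$ on the segment from $t^0$ to $|\zeta'|$. By Lemma~\ref{lem:path}, $|\zeta'|\in\Omega$. But $\zeta'$ has smaller support than $\zeta$, a contradiction.
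\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We may assume that $\mu_W(M)=1/\varepsilon>0$. Lemma~\ref{lem:scalar}(i) gives $N=V^*MU$ and $Z$ with $|Z|\le\varepsilon W$ and $\det(I-ZN)=0$. Expansion in principal minors and the Cauchy--Binet formula give, for every $Y\in\F^{m,l}$,
\begin{equation}\label{eq:CB}
\det(I-YN)=\sum_{|\mathcal I|=|\mathcal J|}(-1)^{|\mathcal I|}\det Y_{\mathcal I,\mathcal J}\,\det N_{\mathcal J,\mathcal I},
\end{equation}
where $\mathcal I$ and $\mathcal J$ range over sets of row and column indices of $Y$.

Fix $c>\varepsilon\vartheta(a)$. For $\zeta\in\F^E$, let $Y(\zeta)$ have the entries $cw'_e\zeta_e$ on $E$ and zeros elsewhere. By~\eqref{eq:CB}, every monomial of $f(\zeta)=\det(I-Y(\zeta)N)$ is of the form $\zeta^F$ for a matching $F$. The matrix $Z$ provides a zero of $f$ with $|\zeta|\le(\varepsilon/c)a$, and $|\zeta|\in\Omega$ by~\eqref{eq:ray}. Lemma~\ref{lem:round} now gives a matrix $Z'$ supported on a matching, with $|Z'|\le cW'$ and $\det(I-Z'N)=0$. By Lemma~\ref{lem:scalar}(ii), $\mum_{W'}(M)\ge1/c$. Letting $c$ decrease to $\varepsilon\vartheta(a)$ proves the inequality.

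Now let $G$ be a forest. Put $N_{ji}=1/w'_{ij}$ for $(i,j)\in E$, and $N_{ji}=0$ otherwise. A forest has at most one perfect matching between given sets $\mathcal I$ and $\mathcal J$. For $Y$ supported on $E$, each of the two minors in~\eqref{eq:CB} therefore has at most one term, and the signs of the two permutations agree. Hence
\[
\det(I-YN)=h\big((y_e/w'_e)_{e\in E}\big).
\]
For $Y$ supported on a nonempty matching $F$, this equals $\prod_{e\in F}(1-y_e/w'_e)$, so $\mu_{W'_F}(N)=1$. The determinant vanishes at $Y=W/\vartheta(a)$, so $\mu_W(N)\ge\vartheta(a)$, and equality holds by the first part. Lemma~\ref{lem:scalar}(iii) transfers the example to all block sizes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Part (ii) and the upper bounds in (i) follow from Theorem~\ref{thm:gen} with $W'=W$ and the three facts stated before it.

For the lower bounds, let $E_0$ consist of the $D$ edges at a vertex of maximum degree. Put $N_{ji}=1/w_{ij}$ for $(i,j)\in E_0$, and $N_{ji}=0$ otherwise. Then $N$ has rank one and $\det(I-YN)=1-\sum_{e\in E_0}y_e/w_e$. Thus $\mu_{W_X}(N)=|X\cap E_0|$ for all $X\subseteq E$. This gives the lower bounds in (i) and (iii).

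For the upper bound in (iii), split each vertex of $G$ into at most $b$ vertices, each of which receives at most $\lceil D/b\rceil$ of its edges. This gives a graph $G'$ with the same edge set and with $\theta(G')^2\le4\lceil D/b\rceil$. Every matching of $G$ is a matching of $G'$. So in the proof of Theorem~\ref{thm:gen} we may apply Lemma~\ref{lem:round} with adjacency taken from $G'$. The resulting zero is supported on a matching of $G'$, which has at most $b$ positions in each row and column.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:B}

Fix $0<\tau\le1$. For $0\le y\le1$ let
\[
x(y)=1-\sqrt{(1-\tau^2)y+\tau^2y^2},\qquad R(y)=\bm{x(y)&\tau y\\ \tau y&x(y)} .
\]
These matrices of radii run from the diagonal matrix $R(0)=I$ to the antidiagonal matrix $R(1)$. We look for the smallest zero along the whole family. At an interior minimum, the optimality condition will force a left or right null vector to have entries of comparable size. Such a vector allows the zero to be made diagonal.

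\begin{lemma}\label{lem:curve}
Let $N\in\F^{2,2}$. Suppose that $\det(I-ZN)=0$ for some $Z\in\F^{2,2}$ and some $y\in[0,1]$ with $|Z|\le R(y)$. Then $\det(I-Z'N)=0$ for some $Z'\in\F^{2,2}$ with $|Z'|\le R(0)$ or $|Z'|\le R(1)$.
\end{lemma}

\begin{proof}
Consider the triples $(\varepsilon,y,Z)$ with $\varepsilon,y\in[0,1]$, $|Z|\le\varepsilon R(y)$ and $\det(I-ZN)=0$. They form a nonempty compact set. Choose one with $\varepsilon$ smallest; then $\varepsilon>0$. The conclusion for $\varepsilon N$ implies the conclusion for $N$. Replacing $(N,Z)$ by $(\varepsilon N,Z/\varepsilon)$, we may thus assume that $\varepsilon=1$. Consequently,
\begin{equation}\label{eq:minimal}
\det(I-YN)\ne0\quad\text{if $0<y'<1$ and $|Y|<R(y')$ in all four entries.}
\end{equation}
If $y\in\{0,1\}$, we are done. So let $0<y<1$, and put
\[
x=x(y)\in(0,1),\qquad L=\frac{1-x}{\tau y}.
\]
We have $L\ge1$, because $(1-x)^2\ge\tau^2y^2$. Call a vector in $\F^2$ \emph{balanced} if its entries are nonzero and the ratio of their moduli lies in $[1/L,L]$.

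\smallskip
\emph{Step 1: a balanced null vector suffices.}
Suppose that $\xi=NZ\xi$ with $\xi$ balanced. The entries of the diagonal matrix $Z'=\diag((Z\xi)_i/\xi_i)$ have modulus at most $x+\tau yL=1$. Moreover $NZ'\xi=\xi$, so $\det(I-Z'N)=0$. Likewise, if $u^T=u^TZN$ with $u$ balanced, then $Z'=\diag((u^TZ)_j/u_j)$ satisfies $|Z'|\le I$ and $u^T=u^TZ'N$.

If $I-ZN=0$, we can take $u=(1,1)^T$. Otherwise $I-ZN$ has rank one, and its adjugate is $vu^T$ for nonzero vectors with $ZNv=v$ and $u^TZN=u^T$. Put $\xi=Nv$. Then $Z\xi=v$, so $\xi\ne0$ and $\xi=NZ\xi$. It remains to show that $u$ or $\xi$ is balanced.

\smallskip
\emph{Step 2: the optimality condition.}
The derivative of $Y\mapsto\det(I-YN)$ at $Z$ is $-\ell$, where $\ell(H)=u^TH\xi$ is a nonzero linear functional. Write $z_{ij}=s_{ij}|z_{ij}|$ with $s_{ij}\in\F$ and $|s_{ij}|=1$, and let $R'$ be the derivative of $R$ at $y$. Consider the nonempty open convex cone
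\[
\mathcal K=\big\{H\in\F^{2,2}:\ \text{there is $\sigma\in\R$ with }\operatorname{Re}(\bar s_{ij}H_{ij})<\sigma R'_{ij}\text{ for all }i,j\big\}.
\]

We claim that $\ell$ has no zero in $\mathcal K$. Suppose that $H\in\mathcal K$, with associated number $\sigma$, and that $\ell(H)=0$. By the implicit function theorem there is a curve $Z(t)=Z+tH+o(t)$ with $\det(I-Z(t)N)=0$. For small $t>0$ we have $|z_{ij}(t)|<R_{ij}(y+t\sigma)$ for all $i,j$. If $|z_{ij}|<R_{ij}(y)$, this holds by continuity. If $|z_{ij}|=R_{ij}(y)>0$, it holds because
\[
|z_{ij}(t)|=R_{ij}(y)+t\operatorname{Re}(\bar s_{ij}H_{ij})+o(t).
\]
This contradicts~\eqref{eq:minimal} and proves the claim.

Thus $\ell(\mathcal K)$ is an open convex subset of $\F$ that omits $0$. Hence there is $c\in\F$ with $|c|=1$ and $\operatorname{Re}(c\,\ell(H))\le0$ on the closure of $\mathcal K$. Put $g_{ij}=c\,u_i\xi_js_{ij}$. Then
\[
\operatorname{Re}\sum_{i,j}g_{ij}X_{ij}\le0\qquad\text{whenever $\sigma\in\R$ and }\operatorname{Re}X_{ij}\le\sigma R'_{ij}\text{ for all }i,j.
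\]
Taking $\sigma=0$ shows that each $g_{ij}$ is real and nonnegative, so $g_{ij}=|u_i||\xi_j|$. Taking $X=\sigma R'$ with $\sigma=\pm1$ gives
\begin{equation}\label{eq:kkt}
\sum_{i,j}|u_i||\xi_j|R'_{ij}=0 .
\end{equation}

\smallskip
\emph{Step 3: one of the two vectors is balanced.}
Differentiating $(1-x)^2=(1-\tau^2)y+\tau^2y^2$ gives
\[
-x'(y)=\frac{1-\tau^2+2\tau^2y}{2(1-x)}=\frac{(1-x)^2/y+\tau^2y}{2(1-x)}=\tau\gamma,\qquad\text{where }\gamma=\frac{L+L^{-1}}2 .
\]
So~\eqref{eq:kkt} says that $|u_1||\xi_2|+|u_2||\xi_1|=\gamma\,(|u_1||\xi_1|+|u_2||\xi_2|)$. It follows that
\[
\frac{\big||u_1|-|u_2|\big|}{|u_1|+|u_2|}\cdot\frac{\big||\xi_1|-|\xi_2|\big|}{|\xi_1|+|\xi_2|}
=\frac{\gamma-1}{\gamma+1}=\Big(\frac{L-1}{L+1}\Big)^2 .
\]
One of the two factors on the left is therefore at most $(L-1)/(L+1)$, and the corresponding vector is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
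Interchanging the two block columns of $\Delta$ exchanges $F_1$ and $F_2$ and replaces $\omega$ by $1/\omega$. So we may assume that $\alpha^2\le\omega\beta^2$. Put $\tau=\alpha/(\beta\sqrt\omega)\in(0,1]$ and $\Phi=\Phi_\omega(\alpha,\beta)$. By~\eqref{eq:Phi}, $\Phi$ is the larger root of
\[
(\Phi-\alpha)^2=(1-\tau^2)\beta\Phi+\tau^2\beta^2 .
\]
At the point $\alpha+\beta$ the left side is at most the right side, so $\Phi\ge\alpha+\beta$. Hence $y=\beta/\Phi$ lies in $(0,1)$, and $x(y)=\alpha/\Phi$.

The positive matrices $W_{F_1}/\alpha+W_{F_2}/\beta$ and $\left[\begin{smallmatrix}1&\tau\\ \tau&1\end{smallmatrix}\right]$ have the same ratio of the diagonal product to the antidiagonal product. So there are positive diagonal matrices $\Lambda_1,\Lambda_2$ with
\[
\Lambda_1W_{F_1}\Lambda_2=\alpha R(0),\qquad \Lambda_1W_{F_2}\Lambda_2=\beta R(1),\qquad \Lambda_1W\Lambda_2=\Phi R(y).
\]
A scaling of the block rows and columns of $\Delta$ can be absorbed into $M$. We may therefore assume that $\Lambda_1=\Lambda_2=I$.

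Suppose that $\delta=\Phi/\mu_W(M)<1$. Lemma~\ref{lem:scalar}(i) gives $N$ and $Z$ with $|Z|\le\delta R(y)$ and $\det(I-ZN)=0$. Apply Lemma~\ref{lem:curve} to $\delta N$ and $Z/\delta$, and scale back. We obtain $Z'$ with $\det(I-Z'N)=0$ and with $|Z'|\le(\delta/\alpha)W_{F_1}$ or $|Z'|\le(\delta/\beta)W_{F_2}$. By Lemma~\ref{lem:scalar}(ii), $\mu_{W_{F_1}}(M)>\alpha$ or $\mu_{W_{F_2}}(M)>\beta$. This contradiction proves the bound.

For equality, take
\[
N=\bm{1&(1-\tau^2)/\tau\\0&1},\qquad
\det(I-ZN)=(1-z_{11})(1-z_{22})-z_{21}\Big(\frac{1-\tau^2}\tau+z_{12}\Big).
\]
If $t<1$, this determinant has no zero with $|Z|\le tR(0)$ or $|Z|\le tR(1)$. It vanishes at $Z=R(0)$, at $Z=R(1)$ and at $Z=R(y)$. Hence $\mu_{W_{F_1}}(N)=\alpha$, $\mu_{W_{F_2}}(N)=\beta$ and $\mu_W(N)\ge\Phi$, with equality by the bound just proved. Lemma~\ref{lem:scalar}(iii) transfers the example to all block sizes. Taking $\alpha=\beta$ gives $\kappa(W)=\Phi_\omega(1,1)=K(\max\{\omega,1/\omega\})$.
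\end{proof}

\section{Proof of Theorem~\ref{thm:birk}}\label{app:C}

A \emph{T-transform} is a matrix $(1-y)I+y\Pi$, where $0\le y\le1$ and $\Pi$ is the permutation matrix of a transposition. We use two classical facts~\cite[Chapter~2]{MOA11}. By a theorem of von Neumann, a nonnegative square matrix with row and column sums at most $1$ is bounded entrywise by a doubly stochastic matrix. By a theorem of Hardy, Littlewood and P\'olya, if $Q$ is doubly stochastic and $b$ is a real vector, then $Qb=T_1\cdots T_sb$ for some T-transforms $T_i$, which may depend on $b$.

\begin{proof}[Proof of Theorem~\ref{thm:birk}]
By Lemma~\ref{lem:scalar} and scaling, we may assume that the blocks are scalar and that $c=1$. So $\det(I-ZN)=0$, and the row and column sums of $|Z|$ are at most $1$. Pad $Z$ and $N$ with zeros to size $q\times q$, where $q=\max\{m,l\}$. This is harmless, because $\det(I-YN)$ then depends only on the leading $m\times l$ submatrix of $Y$.

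Let $\mathcal P$ be the set of matrices in $\F^{q,q}$ with at most one nonzero entry in each row and column and with all entries of modulus at most $1$. Call $H\in\F^{q,q}$ \emph{safe} if $\det(I-XH)\ne0$ for all $X\in\mathcal P$. We must show that $N$ is not safe. Since $\mathcal P$ is closed under products, $XH$ and $HX$ are safe whenever $H$ is safe and $X\in\mathcal P$.

We claim that $TH$ is safe whenever $H$ is safe and $T$ is a T-transform. Since $\det(I-XTH)=\det(I-T(HX))$, it suffices to prove that $\det(I-TH)\ne0$ for every safe $H$. After a permutation we may assume that $T=\diag(R(y),I_{q-2})$, where
\[
R(y)=\bm{1-y&y\\y&1-y}
\]
is the matrix of Appendix~\ref{app:B} for $\tau=1$. Partition $H$ conformally. Safety, applied to $X=\diag(0,I_{q-2})$, shows that $I-H_{22}$ is invertible. For all $Y\in\F^{2,2}$,
\[
\det\big(I-\diag(Y,I_{q-2})H\big)=\det(I-H_{22})\det(I-YH'),\qquad H'=H_{11}+H_{12}(I-H_{22})^{-1}H_{21}.
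\]
By safety, this is nonzero whenever $|Y|\le R(0)$ or $|Y|\le R(1)$. By Lemma~\ref{lem:curve} it is then nonzero for $Y=R(y)$, which proves the claim.

Now take $a\ne0$ with $a=ZNa$, and put $b=Na$. By the two facts above,
\[
|a|\le|Z||b|\le T_1\cdots T_s|b|
\]
for some T-transforms $T_i$. Hence $a=X_1T_1\cdots T_sX_2b$ for suitable diagonal matrices $X_1,X_2\in\mathcal P$. The matrix $X_1T_1\cdots T_sX_2N$ thus has the eigenvalue $1$, so it is not safe. By the closure properties just proved, $N$ is not safe either. This proves the first assertion.

Finally, let $W$ be positive of rank one. After scaling block rows and columns, we may assume that all weights equal $1$. If all $\|\Delta_{ij}\|\le\varepsilon$, the first assertion applies with $c=q\varepsilon$, so $\kappa(W)\le q$. The reverse inequality is trivial for $q=1$ and follows from Corollary~\ref{cor:gen}(i) for $q\ge2$.
\end{proof}

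\end{document}
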